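# THE WANG-LANDAU ALGORITHM WITH A STRICT FLATNESS CRITERION: SELECTION BIAS AND MEMORY OF THE INITIAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Wang-Landau algorithm lowers its step-size $g$ when the histogram of visits is flat up to a tolerance $c$. We ask what this rule does to the estimated weights when $c$ is small compared with $\sqrt g$. We consider a general state space with $d\ge3$ components, geometric step-sizes, and kernels satisfying uniform minorization and regularity conditions. If $\rho=\{dg\log(\sqrt g/c)\}^{1/2}$ is small, then with high probability a stage either leaves the error almost unchanged or replaces it by its sup-norm projection on an explicit ellipsoid of radius $\rho$. The error at flat histogram times is thus a bias, and a stricter criterion increases it. If the initial radius is small and the worst initial weight belongs to a single dominant component (all components are dominant under exact sampling), then with high probability the error aligns with that component's column of the asymptotic covariance matrix for as long as $c\ll\sqrt g$. If the tolerance decreases geometrically and faster than $\sqrt g$, the weights at flat histogram times are consistent but have no non-degenerate Gaussian limit. The direction of their error converges almost surely to a random element of a finite set, outside an event whose probability vanishes with the initial tolerance whenever the initial weights are not exact.

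*Key words and phrases:* Adaptive MCMC, flat histogram, moderate deviations, nonlinear power method, stochastic approximation, Wang-Landau algorithm.

## 1. Introduction

Physicists have long judged a multicanonical simulation by the flatness of its histogram. Wang and Landau (2001) built this diagnostic into the sampler: the weights are updated with a constant step-size until the histogram is flat, and the step-size is then reduced. Atchadé and Liu (2010) extended the Wang-Landau (WL) algorithm to general state spaces and defined the flat histogram times as first passage times with a tolerance $c$. In their Remark 2.1 they suggest that a small $c$ trades bias for variance and suits geometric step-sizes. They also propose to stop the simulation at a flat histogram time.

These times are chosen by looking at the same visits that determine the weights. This paper asks which weights a strict criterion selects.

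Earlier work does not seem to address this selection. Zhou and Bhatt (2005) argue that the error under a constant step-size $g$ is a statistical fluctuation of order $\sqrt g$. Belardinelli and Pereyra (2007) explain why the error saturates under geometric step-sizes and a fixed tolerance. Jacob and Ryder (2014) prove that flatness is reached in finite time, and mention that the tolerance could decrease during the run. For deterministic step-sizes, Fort, Jourdain, Kuhn, Lelièvre and Stoltz (2015) prove consistency and a central limit theorem.

We find a different behavior when $c\ll\sqrt g$, under assumptions (A1-3) below. The idea is simple. The histogram is flat exactly when the error lies in a slowly growing cube centered at the error with which the stage began. The error soon forgets that value, but the cube does not. Their first contact occurs during a rare excursion of the error towards its old value, and this excursion is what the algorithm records.

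Theorem 4.1 makes this precise for small step-sizes: to leading order, a stage either does nothing or applies a deterministic projection. Iterating the projection gives a power method for proximal operators, whose deterministic theory is due to Bungert, Hait-Fraenkel, Papadakis and Gilboa (2021). We borrow their Lyapunov function. The projection theorem leads to results on the memory of the initial weights (Theorem 4.2), on the effect of letting the initial tolerance tend to zero (Theorem 4.3), and on the almost sure behavior of a single run with a rapidly decreasing tolerance (Theorem 4.4).

Section 2 sets up the algorithm and Section 3 gives examples. The results are stated in Section 4, their limits are discussed in Section 5, and the proofs are collected in Section 6.

## 2. The Wang-Landau Algorithm and Its Error

Let $\pi$ be a probability measure on a space $\mathcal X$ partitioned into $d\ge3$ components, and let $I(y)$ be the index of the component containing $y$. The unknown masses are $\theta^*(i)=\pi(I=i)>0$. For a positive probability vector $\theta$, let $P_\theta$ be a kernel with invariant distribution $\pi_\theta(dy)\propto\pi(dy)/\theta(I(y))$.

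**Algorithm 2.1.** *Start from $Y_0$, $\theta_0$ and $\kappa_0=0$. Stage $k\ge0$ repeats the following for $n=\kappa_k,\kappa_k+1,\dots$*

(i) *Draw $Y_{n+1}$ from $P_{\theta_n}(Y_n,\cdot)$.*

(ii) *Multiply the weight of component $I(Y_{n+1})$ by $1+\gamma_k$ and normalize, to obtain $\theta_{n+1}$.*

(iii) *If every component has frequency within $c_k/d$ of $1/d$ among $Y_{\kappa_k+1},\dots,Y_{n+1}$, set $\kappa_{k+1}=n+1$ and end the stage.*

This is Algorithm 2.2 of Atchadé and Liu (2010), with a tolerance that may depend on the stage. We call $g_k=\log(1+\gamma_k)$ the step-size, and take
$$g_k=g_0a^{-k},\qquad c_k=c_0b^{-k},\qquad g_0>0,\quad c_0\in(0,1),\quad a>1,\quad b\ge1,\quad b\ne\sqrt a .$$
The classical schedule has $a=2$ and $b=1$.

Let $\mathbf 1$ be the vector of ones and $H=\{z\in\mathbb R^d:\sum_iz(i)=0\}$. The *error* of $\theta$ is the vector $z\in H$ obtained by centering $\log(\theta/\theta^*)$. From now on we index kernels by the error and write $P_z$ and $\pi_z$, so that $z=0$ corresponds to $\theta^*$. Then
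$$p_i(z):=\pi_z(I=i)=e^{-z(i)}\Big/\sum_je^{-z(j)}.$$
Put $\xi(y)=e_{I(y)}-\mathbf 1/d$. Let $z_n$ be the error of $\theta_n$, and write $\zeta_k=z_{\kappa_k}$.

Consider a stage with step-size $g$ and tolerance $c$. Count time from its beginning and put $h=g/d$. The error and the length $\tau$ of the stage satisfy
$$z_{n+1}=z_n+g\,\xi(Y_{n+1}),\qquad \tau=\inf\{n\ge1:\|z_n-z_0\|_\infty\le chn\}.\tag{2.1}$$

We use three assumptions. The third serves only to handle large step-sizes.

**(A1)** There is $\beta>0$ such that $P_z(y,\cdot)\ge\beta\pi_z$ for all $y,z$.

**(A2)** There is $C$ such that $\|P_z(y,\cdot)-P_{z'}(y,\cdot)\|_{TV}\le C\|z-z'\|_\infty$ for all $y,z,z'$.

**(A3)** $\sup\{P_z(y,\{I=j\}):z(j)-z(I(y))\ge R\}\to0$ as $R\to\infty$.

Let $\Sigma$ be the asymptotic covariance matrix of $n^{-1/2}\sum_{j\le n}\xi(Y_j)$ under the ideal kernel $P_0$. It is positive definite on $H$ (Section 6.1). We equip $H$ with
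$$\langle v,w\rangle=v'\Sigma^{-1}w,\qquad |v|=\langle v,v\rangle^{1/2}.$$
The usual Euclidean norm is written $\|\cdot\|_2$. Define
$$T_\rho z=\arg\min\{\|z-v\|_\infty:v\in H,\ |v|\le\rho\},\qquad u_i=\Sigma e_i/\sqrt{\Sigma_{ii}}.$$
The minimizer is unique because the ellipsoid is strictly convex. We have $|u_i|=1$ and $v(i)=\sqrt{\Sigma_{ii}}\langle v,u_i\rangle$ for $v\in H$.

**Definition 2.1.** Component $i$ is *dominant* if $\Sigma_{ii}>|\Sigma_{ij}|$ for all $j\ne i$.

Since $d\ge3$, any two of the $u_i$ are linearly independent. By the Cauchy-Schwarz inequality, a component with the largest $\Sigma_{ii}$ is therefore dominant.

Finally, let
$$Q=\{q\in H:\|q\|_\infty\le1\},\qquad J(w)=\max_{q\in Q}\langle w,q\rangle,\qquad \mathcal U=\{u:|u|=1,\ J(u)u\in Q\}.$$
The set $\mathcal U$ contains $\pm u_i$ for each dominant $i$, and it is finite. Indeed, if $u\in\mathcal U$, then $\langle u,\cdot\rangle$ is constant on the smallest face of $Q$ containing $J(u)u$. Hence $J(u)u$ is the projection of the origin on the affine hull of that face.

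## 3. Some Applications

### 3.1. Multicanonical sampling

Suppose that $\pi$ has a density bounded away from zero and infinity, and that $P_z$ is a Metropolis kernel whose symmetric proposal density is bounded below. Then (A1) is Proposition 3.1 of Fort et al. (2015). A move from $y$ in component $i$ to $y'$ in component $j$ is accepted with probability $\min\{1,e^{z(i)-z(j)}\pi(y')/\pi(y)\}$, which gives (A2-3).

### 3.2. Simulated tempering

Suppose that the tempered densities $\pi^{[j]}$ are bounded away from zero and infinity. Draw the new index $j$ with probability proportional to $\pi^{[j]}(x)e^{-z(j)}$, and then move $x$ with a kernel that preserves $\pi^{[j]}$ and dominates a fixed multiple of it. The index probabilities are Lipschitz in $z$ and comparable to $p_j(z)$, so (A1-3) hold.

**Example 1.** Under exact sampling, $P_z(y,\cdot)=\pi_z$, we have $\Sigma=(\mathrm{Id}-\mathbf 1\mathbf 1'/d)/d$. Every component is dominant, and $u_i=(e_i-\mathbf 1/d)/\sqrt{d-1}$. An error in direction $\pm u_i$ means that all ratios $\theta(j)/\theta(l)$ with $j,l\ne i$ are right. In Theorem 4.2, the error thus concentrates on the single component that was worst at the start, and keeps its sign.

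## 4. Some Theoretical Results

### 4.1. One stage

**Theorem 4.1.** *Assume* (A1-2). *For each $\varepsilon\in(0,1)$ there are $\eta,\bar\rho>0$ and $S,\bar\Lambda<\infty$ with the following property. Consider a stage* (2.1) *started from any $Y_0$ and $z_0=z$. Let $\bar\Lambda\le\Lambda\le\log(\sqrt g/c)$, and suppose that $\rho=\sqrt{dg\Lambda}\le\bar\rho$. Then, with probability at least $1-e^{-\eta\Lambda}$, $\tau$ is finite and the following hold.*

(i) *If $\Lambda=\log(\sqrt g/c)$, then either*
$$h\tau\le S(1+|z|)\quad\text{and}\quad|z_\tau-z|\le\varepsilon\rho(1+|z|),\tag{4.1}$$
*or*
$$|z_\tau-T_\rho z|\le\varepsilon\rho.\tag{4.2}$$

(ii) *If $|z|\ge\rho$, then $|z_\tau|\ge(1-\varepsilon)\rho$.*

**Proof.** See Section 6.2.

We call a stage *short* if (4.1) holds, and *long* otherwise. Short stages cannot be excluded, since the first $d$ draws may visit each component once. The radius $\rho$ exceeds the natural scale $\sqrt g$ by a factor of order $\sqrt\Lambda$, and it increases as $c$ decreases.

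### 4.2. Memory of the initial weights

For the whole run, put
$$\Lambda_k=\log(\sqrt{g_k}/c_k),\qquad\rho_k=\sqrt{dg_k\Lambda_k}\quad(\text{when }\Lambda_k>0).$$
For a dominant $i$ and a choice of sign, define
$$u=\pm u_i,\qquad\mathcal C=\{z\in H:\pm z(i)>|z(j)|\text{ for all }j\ne i\}.$$
Then $\mathcal C$ is an open cone containing $u$. If all components are dominant, these $2d$ cones cover almost all of $H$.

**Theorem 4.2.** *Assume* (A1-2). *Let $\mathcal K\subset\mathcal C$ be compact and $\varepsilon>0$. There are $\bar\rho>0$ and $L,m<\infty$, not depending on $g_0,c_0,Y_0$, such that the following holds. If $\zeta_0\in\mathcal K$, $\Lambda_0\ge L$ and $\rho_0\le\bar\rho$, then with probability at least $1-\varepsilon$,*
$$\Big|\frac{\zeta_{k+1}}{|\zeta_{k+1}|}-u\Big|\le\varepsilon\quad\text{and}\quad|\zeta_{k+1}|\ge(1-\varepsilon)\rho_k\qquad\text{for all }k\ge m\text{ with }\Lambda_k\ge L.$$

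**Proof.** See Section 6.3.

With a constant tolerance, the conclusion lasts until $g_k$ falls to $e^{2L}c_0^2$. If $b>\sqrt a$, it lasts forever.

The next result allows any initial step-size.

**Theorem 4.3.** *Assume* (A1-3). *Then all $\kappa_k$ are finite almost surely. Fix $g_0,Y_0,\theta_0$ and let $c_0\to0$.*

(i) *For each fixed $k$, $\Pr(\theta_{\kappa_k}=\theta_0)\to1$.*

(ii) *Let $\theta_0\ne\theta^*$ and $\varepsilon>0$. There is $L$ such that, for all small $c_0$, with probability at least $1-\varepsilon$,*
$$|\zeta_{k+1}|\ge(1-\varepsilon)\rho_k\qquad\text{for all }k\text{ with }\Lambda_k\ge L\text{ and }g_k\le(\log c_0)^{-2}.$$

**Proof.** See Section 6.4.

### 4.3. A decreasing tolerance

**Theorem 4.4.** *Assume* (A1-3) *and $b>\sqrt a$. Let $g_0,c_0,Y_0,\theta_0$ be arbitrary.*

(i) *Almost surely $\theta_{\kappa_k}\to\theta^*$, and either $\zeta_k/\rho_k\to0$ or*
$$\liminf_k\frac{|\zeta_{k+1}|}{\rho_k}=1\quad\text{and}\quad\frac{\zeta_k}{|\zeta_k|}\text{ converges to an element of }\mathcal U.\tag{4.3}$$

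(ii) *For each dominant $i$ and each sign,* (4.3) *holds with limit $\pm u_i$ with positive probability.*

(iii) *If $\theta_0\ne\theta^*$, the probability of* (4.3) *tends to one as $c_0\to0$.*

**Proof.** See Section 6.5.

By (ii), no scalar normalization of $\zeta_k$ converges in law to a non-degenerate Gaussian distribution on $H$. Moreover, the tail $\sigma$-field of $(\theta_{\kappa_k})$ is non-trivial.

## 5. Discussion and Open Problems

In the regime $c\ll\sqrt g$, the trade-off suggested by Atchadé and Liu (2010) is reversed for weights read at flat histogram times. Under the conditions of Theorem 4.2, independent runs from the same initial weights err in the same direction with high probability, so averaging them does not cancel the error. Testing flatness only every $N_0$ steps, for a fixed $N_0$, does not change Theorem 4.1: in Step 4 below, let the blocks end at multiples of $N_0$.

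Several questions remain open.

1. With a fixed tolerance, our results stop when $g_k$ is of order $c^2$. We have not shown that the initial weights can be detected in the saturated limit as $k\to\infty$.
2. In Theorem 4.4 we have not excluded the alternative $\zeta_k/\rho_k\to0$, nor limits other than the $\pm u_i$. We expect the other points of $\mathcal U$ to have probability zero.
3. When $\rho_0$ is not small, identifying the selected direction seems to require a full large deviation analysis.
4. Our constants depend on $d$, and (A1) excludes samplers that move only between neighboring components.

## 6. Proofs

We use the Poisson equation as in Atchadé and Liu (2010), a drift bound of the kind studied by Hajek (1982), and the exponential tilting of the Gärtner-Ellis theorem (Dembo and Zeitouni (1998)). Unless stated otherwise, $C$ denotes a constant depending only on $d,a,b$ and the kernels, while $C_\eta$ may also depend on $\eta$. In Sections 6.1 and 6.2, the recursion (2.1) is continued beyond $\tau$ with the same $g\le 1$, and $(\mathcal F_n)$ is its filtration.

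### 6.1. Preliminary estimates

Let $f_z(y)$ be bounded and Lipschitz in $z$, uniformly in $y$. By (A1), $P_z$ contracts the oscillation of a function by the factor $1-\beta$. Hence $\hat f_z-P_z\hat f_z=f_z-\pi_zf_z$ has a uniformly bounded solution vanishing at a fixed point of $\mathcal X$. Up to a constant function,
$$(\mathrm{Id}-P_z)(\hat f_z-\hat f_{z'})=f_z-f_{z'}+(P_z-P_{z'})\hat f_{z'},$$
so $\hat f_z$ is Lipschitz in $z$ by (A2). Put $R_j=P_{z_j}\hat f_{z_j}(Y_j)$. Then
$$f_{z_j}(Y_{j+1})-\pi_{z_j}f_{z_j}=\{\hat f_{z_j}(Y_{j+1})-R_j\}+R_j-R_{j+1}+O(g),\tag{6.1}$$
and the term in braces is a bounded martingale difference. We denote it by $D_{j+1}$ when $f_z=\xi$.

The martingale approximation gives $\Sigma=\int\pi_0(dy)\,\mathrm{Cov}_{P_0(y,\cdot)}(\hat\xi_0)$, which dominates $\beta\,\mathrm{Cov}_{\pi_0}(\hat\xi_0)$ by (A1). If $\lambda\in H$ and $\lambda'\hat\xi_0$ is $\pi_0$-a.e. constant, the Poisson equation gives $\lambda'\xi=0$ a.e., so $\lambda=0$. Thus $\Sigma$ is positive definite on $H$. The mean field is
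$$\mu(z)=\pi_z\xi=p(z)-\mathbf 1/d=-z/d+O(|z|^2).$$

For $\epsilon>0$, let $U(z)=(\epsilon^2+\|z\|_2^2)^{1/2}$ and $\phi(z)=-\nabla U(z)'\mu(z)$. The convex function $G(z)=\log(d^{-1}\sum_ie^{-z(i)})$ vanishes at $0$ and is positive elsewhere on $H$. Therefore $\phi=z'\nabla G/U\ge G/U$ is non-negative, and is bounded away from zero outside any neighborhood of $0$. Taylor's formula and (6.1) with $f_z=\nabla U(z)'\xi$ give
$$U(z_n)-U(z_m)\le g\Big\{-\sum_{j=m}^{n-1}\phi(z_j)+M_n-M_m+C+Cg(n-m)\Big\},\tag{6.2}$$
where $M$ is a martingale with increments bounded by $C$. In (6.2) and in the next proof, $C$ depends on $\epsilon$.

**Lemma 6.1.** *For each $\epsilon>0$ there is $\alpha>0$ such that, for $g\le\alpha$, all starting points, and all $n,t\ge0$,*
$$\Pr\big(\|z_n\|_2>(\|z_0\|_2-\alpha hn)_++3\epsilon+t\big)\le e^{-\alpha(1+t)/g}.$$

**Proof.** Let $\phi_0=\inf\{\phi(z):\|z\|_2\ge\epsilon\}$. On the event considered, let $m$ be the least index such that $\|z_j\|_2\ge\epsilon$ for $m\le j\le n$. Either $m=0$ or $U(z_m)\le2\epsilon$. In both cases $m<n$ and
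$$U(z_n)-U(z_m)\ge\epsilon+t-\alpha g(n-m).$$
For small $\alpha$, (6.2) gives $M_n-M_m\ge A+\phi_0(n-m)/2$, where $A=(\epsilon/2+t)/g$. By Azuma's inequality, this has probability at most $\exp\{-(A+n-m)/C\}$ for each $m$. Sum over $m$ and decrease $\alpha$ if necessary. ∎

**Lemma 6.2.** *For each compact $\mathcal K\subset H\setminus\{0\}$ and $S<\infty$, there is $p>0$ such that $\Pr(h\tau>S)\ge p$ whenever $z_0\in\mathcal K$ and $g,c\le p$.*

**Proof.** Take $\epsilon=1$. Constants here depend on $\mathcal K$ and $S$. Let $i$ minimize $z_0(i)$, and let $N$ be an integer to be chosen. For small $g$, the first $N$ draws all fall in component $i$ with probability at least $(\beta/2d)^N$. On this event $\tau>N$.

There is $\alpha>0$, not depending on $N$, such that on this event, for small $g$,
$$U(z_N)\le U(z_0)-4\alpha gN,\qquad\sum_{j=N}^{n-1}\phi(z_j)\ge4\alpha(n-N)\quad(N\le n\le S/h).$$
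The first bound holds because $z_0(i)$ is negative and bounded away from zero. The second holds because $\phi\ge0$ and the error needs order $1/g$ steps to approach the origin.

Choose $N$ so that $\alpha N$ exceeds the last two terms in the braces of (6.2) for $n\le S/h$. By Azuma's inequality, we may also require that, given $\mathcal F_N$, $M_n-M_N\le\alpha n$ for all $n\ge N$ with probability at least $1/2$. When both events occur, $U(z_n)\le U(z_0)-2\alpha gn$ for $N\le n\le S/h$. Hence $\|z_n-z_0\|_2\ge2\alpha gn$, which excludes flatness when $c$ is small. ∎

Define
$$W_{m,n}=g\sum_{j=m}^{n-1}(1-h)^{n-1-j}D_{j+1}.$$

**Lemma 6.3.** *Let $Y_{j+1}\sim P_{z_j}(Y_j,\cdot)$, where $(z_j)$ is any adapted sequence with $|z_j|\le\delta\le1$ for $j\ge m$. If $\Lambda\ge1$ and $\rho=\sqrt{dg\Lambda}\le\delta$, then uniformly in $|v|\le2$ and $n\ge m$,*
$$\log\mathrm E\big[e^{2\Lambda\langle v,W_{m,n}\rangle/\rho}\mid\mathcal F_m\big]=\Lambda|v|^2\{1-(1-h)^{2(n-m)}+O(\delta)\}.$$

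**Proof.** Put $\lambda=2\rho v/d$ and $\omega_j=(1-h)^{n-1-j}$. The exponent equals $\sum_j\omega_j\langle\lambda,D_{j+1}\rangle$.

Let $\Gamma(y)$ be the variance of $\langle\lambda,\hat\xi_0\rangle$ under $P_0(y,\cdot)$, so that $\pi_0\Gamma=|\lambda|^2$. Choose $\psi=O(|\lambda|^2)$ with $\psi-P_0\psi=\Gamma-|\lambda|^2$, and set
$$A_j=\omega_j\langle\lambda,D_{j+1}\rangle+\tfrac12\omega_j^2\{\psi(Y_{j+1})-\psi(Y_j)\}.$$
Then $|A_j|\le C\omega_j|\lambda|$. By (A2), the conditional mean and variance of $A_j$ are
$$\tfrac12\omega_j^2\{|\lambda|^2-\Gamma(Y_j)+O(\delta|\lambda|^2)\}\quad\text{and}\quad\omega_j^2\{\Gamma(Y_j)+O(\delta|\lambda|^2)\}.$$
Thus $\log\mathrm E[e^{A_j}\mid\mathcal F_j]=\frac12\omega_j^2|\lambda|^2\{1+O(\delta)\}$, with deterministic bounds on the remainder. Apply this successively in $j$. Summation by parts shows that the terms involving $\psi$ add up to $O(|\lambda|^2)$. It remains to note that
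$$\sum_j\omega_j^2=\frac{1-(1-h)^{2(n-m)}}{2h-h^2},\qquad\frac{|\lambda|^2}{4h}=\Lambda|v|^2,\qquad h\le\delta.\qquad∎$$

### 6.2. Proof of Theorem 4.1

Fix $C_0\ge1$ with $|\cdot|\le C_0\|\cdot\|_\infty$ on $H$. The key lemma says that, over a time $e^\Lambda/h$, the error comes close to any given point of the ellipsoid of radius $\rho$, and hardly leaves that ellipsoid.

**Lemma 6.4.** *For each $\eta\in(0,1/32)$ there are $S,\bar\Lambda,\bar\rho$ with the following property. Let $\Lambda\ge\bar\Lambda$, $\rho=\sqrt{dg\Lambda}\le\bar\rho$, $s\ge0$ and $|v|\le\rho$. Put*
$$\bar c=\sqrt g\,e^{-\Lambda},\qquad\ell_n=\rho+\bar c\,(s-hn)_+,$$
*and suppose that $|z_0|\le C_0\ell_0$. Then, with probability at least $1-e^{-\eta\Lambda}$:*

(a) *$|z_n|\le\rho+C\eta\ell_n$ whenever $S(1+|z_0|)\le hn\le s+e^\Lambda$;*

(b) *$|z_n-v|\le C\eta\rho$ for some $n$ with $s<hn\le s+e^\Lambda$.*

**Proof.** Choose $\delta$ small in terms of $\eta$. Take $\alpha$ from Lemma 6.1 with $\epsilon=\eta\delta$. Then choose $S$ large, and finally $\bar\rho$ small and $\bar\Lambda$ large. Note that $g\le\rho^2$ and $\bar c\le\rho e^{-\Lambda}$. We consider only $n\le n_1=\lfloor(s+e^\Lambda)/h\rfloor$.

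*Step 1: localization.* Apply Lemma 6.1 with $t=\eta\ell_n$ and sum over $n$. The terms with $hn<s$ form a geometric series with ratio $e^{-\alpha\eta\bar c/d}$, and there are at most $e^\Lambda/h+1$ other terms. The sum is at most $C_\eta e^\Lambda g^{-1}e^{-\alpha/g}$. Since $\Lambda\le\bar\rho^2/g$, this is at most $e^{-\Lambda}$. Outside an event of this probability,
$$\|z_n\|_2\le(\|z_0\|_2-\alpha hn)_++3\eta\delta+\eta\ell_n\qquad(n\le n_1).\tag{6.3}$$
The first term vanishes for $hn\ge S(1+|z_0|)$. This proves (a) for those $n$ with $\ell_n\ge\delta/2$.

Let $n_0$ be the first $n$ with $\ell_n\le\delta$. If $n_0>0$, then $\ell_{n_0}\ge\delta/2$. We have $\|z_0\|_2\le C\ell_n+C\bar chn$ and $C\bar c\le\alpha$, so the first term of (6.3) is always at most $C\ell_n$. Hence (6.3) implies
$$|z_{n_0}|\le C_1\ell_{n_0},\qquad|z_n|\le C_1\delta\quad(n_0\le n\le n_1),\tag{6.4}$$
with $C_1$ independent of $\eta$ and $\delta$.

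In Steps 2 and 4 we compute probabilities for a modified process, in which $z_n$ is replaced by $0$ from the first $n\ge n_0$ at which $|z_n|>C_1\delta$. Lemma 6.3 applies to this process, with $C_1\delta$ in place of $\delta$. It can be coupled to agree with the original process up to $n_1$ on the event (6.3).

*Step 2: the noise.* Split $[n_0,n_1]$ into consecutive windows of $\lfloor\eta/h\rfloor$ indices, the last one possibly shorter. In a window ending at $n'$, the sequence $(1-h)^{n'-n}W_{n_0,n}$ is a martingale, and $(1-h)^{n'-n}\ge1-\eta$. Fix a finite set of unit vectors $e$ such that $\max_e\langle e,w\rangle\ge(1-\eta)|w|$ for all $w$. Doob's inequality and Lemma 6.3 give, with the maximum taken over the window,
$$\Pr\big(\max_n|W_{n_0,n}|>t\rho\big)\le C_\eta\exp[-\Lambda\{2(1-2\eta)t-1-C\delta\}].$$
Take $t=1+4\eta j$, where $j=\lfloor\ell_{n'}/\rho\rfloor\ge1$. The bound is then at most $C_\eta e^{-\Lambda(1+3\eta j)}$. Since $\rho/\bar c=\sqrt{d\Lambda}\,e^\Lambda$, each value of $j$ occurs for at most $C_\eta\sqrt\Lambda\,e^\Lambda$ windows. Summing, we find that with probability at least $1-e^{-2\eta\Lambda}$,
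$$|W_{n_0,n}|\le\rho+4\eta\ell_n\qquad(n_0\le n\le n_1).\tag{6.5}$$

*Step 3: linearization.* Suppose that (6.3) and (6.5) hold. We have
$$z_{j+1}=(1-h)z_j+g\{\xi(Y_{j+1})-\mu(z_j)\}+O(g|z_j|^2).$$
By (6.1), summation by parts and (6.4), for $n_0\le m\le n$,
$$|z_n-(1-h)^{n-m}z_m-W_{m,n}|\le Cg+C\delta h\sum_{j=m}^{n-1}(1-h)^{n-1-j}|z_j|.\tag{6.6}$$
Since $\bar c\le\rho/2$, we have $\ell_j\le e^{h(n-j)/2}\ell_n$ for $j\le n$. Therefore $h\sum_{j<n}(1-h)^{n-1-j}\ell_j\le C\ell_n$. Induction on $n$ in (6.6), with $m=n_0$, now gives $|z_n|\le(C_1+3)\ell_n$. It follows that the right side of (6.6) is at most $\eta\ell_n$ for every $m\ge n_0$. In particular,
$$|z_n|\le\rho+5\eta\ell_n+C_1e^{-h(n-n_0)/2}\ell_n.$$
This proves (a) when $h(n-n_0)\ge S$. If $hn\ge S$ and $h(n-n_0)<S$, then $n_0>0$ and $\ell_n\ge\delta-\bar c(S+h)\ge\delta/2$. Step 1 covers that case.

*Step 4: reaching $v$.* Let $N=\lceil h^{-1}\log(1/\delta)\rceil$ and $v_*=(1-4\eta)v/\rho$. For $m\ge s/h$, put $V=W_{m,m+N}/\rho$. Conditionally on $\mathcal F_m$, tilt the law by the factor $e^{2\Lambda\langle v_*,V\rangle}$. Lemma 6.3 shows that under the tilted law
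$$\tilde{\mathrm E}\,e^{2\Lambda\langle w,V-v_*\rangle}=e^{\Lambda\{|w|^2+O(\delta)\}}\qquad(|w|\le1).$$
Apply Chernoff's bound with $w=\pm(\eta/d)e$, for $e$ in an orthonormal basis. The event $|V-v_*|\le\eta$ then has tilted probability at least $1/2$. Undoing the tilt,
$$\Pr(|V-v_*|\le\eta\mid\mathcal F_m)\ge\tfrac12e^{-\Lambda(|v_*|^2+2\eta+C\delta)}\ge e^{-(1-\eta)\Lambda}.$$
The interval $[s/h,n_1]$ contains at least $e^\Lambda/C_\eta$ disjoint blocks of length $N$. The event above fails in all of them with probability at most $\exp(-e^{\eta\Lambda}/C_\eta)$. In these blocks $\ell_n=\rho$ and $(1-h)^N\le\delta$. For a successful block, Step 3 therefore gives $|z_{m+N}-v|\le C\eta\rho$.

The three exceptional probabilities add up to at most $e^{-\eta\Lambda}$. ∎

**Proof of Theorem 4.1.** Take $\eta$ small in terms of $\varepsilon$. Let $v=T_\rho z$ and $r=\|z-v\|_\infty$. Choose $C_2$ so that (b) implies $\|z_n-v\|_\infty\le C_2\eta\rho$, and put $s=(r+C_2\eta\rho)/c$. Since $c\le\bar c$, we have $\ell_0\ge\rho+r$, so $|z|\le C_0\ell_0$ and Lemma 6.4 applies.

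At the time $n$ given by (b), $\|z_n-z\|_\infty\le cs\le chn$. Thus $h\tau\le s+e^\Lambda$. Since $ce^\Lambda\le\sqrt g\le\eta\rho$ for large $\Lambda$,
$$\|z_\tau-z\|_\infty\le ch\tau\le r+C\eta\rho.\tag{6.7}$$
If $|z|<\rho$, then $v=z$ and $r=0$, and (4.2) follows.

Suppose that $|z|\ge\rho$, so that $v=\rho w$ with $|w|=1$. The tangent hyperplane at $v$ separates the ellipsoid from $z+rQ$. Hence
$$z=\rho w+rq\quad\text{for some }q\in Q\text{ with }\langle w,q\rangle=J(w).\tag{6.8}$$
The function $J$ is bounded above and away from zero on the unit sphere. By (6.7) and (6.8),
$$\langle w,z_\tau\rangle\ge\rho+J(w)(r-ch\tau)\ge\rho-C\eta\rho.\tag{6.9}$$
This proves (ii).

For (i), we have $c=\bar c$. If $h\tau\le S(1+|z|)$, then (4.1) follows from the first inequality in (6.7), because $c\le\rho e^{-\Lambda}$. Otherwise (a) gives
$$|z_\tau|\le\rho+C\eta\rho+C\eta(r-ch\tau)_+.$$
Comparing this with the first inequality in (6.9), we get $(r-ch\tau)_+\le C\eta\rho$. So $|z_\tau|\le(1+C\eta)\rho$. Together with (6.9), this yields $|z_\tau-\rho w|^2\le C\eta\rho^2$, and hence (4.2). ∎

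### 6.3. Proof of Theorem 4.2

The $\Lambda_k$ form an arithmetic progression with non-zero difference. Therefore, for large $L$,
$$\rho_{k+1}\le a^{-1/4}\rho_k\ \text{ if }\Lambda_k\ge L,\qquad\sum_{k:\Lambda_k\ge L}e^{-\eta\Lambda_k}\le C_\eta e^{-\eta L}.\tag{6.10}$$
We also need that
$$z-\rho u\in\mathcal C\quad\Longrightarrow\quad T_\rho z=\rho u.\tag{6.11}$$
To see this, take the plus sign. For $|v|\le\rho$,
$$\|z-v\|_\infty\ge z(i)-v(i)\ge z(i)-\rho\sqrt{\Sigma_{ii}}=\|z-\rho u\|_\infty.$$

Apply Theorem 4.1(i) with a small $\varepsilon'$ in place of $\varepsilon$. By (6.10), for large $L$ its conclusion holds at all stages with $\Lambda_k\ge L$, except with probability $\varepsilon/2$. These stages form an initial interval, and we consider no others. Since $|T_\rho z|\le|z|$, we have $1+|\zeta_{k+1}|\le(1+\rho_k)(1+|\zeta_k|)$, so the errors are bounded in terms of $\mathcal K$. Allow $C$ to depend on $\mathcal K$. A run of short stages beginning at stage $j$ then moves the error by at most $C\varepsilon'\rho_j$.

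If $k$ is the first long stage, $\zeta_k-\rho_ku$ is within $C\bar\rho$ of $\mathcal K$. It lies in $\mathcal C$ when $\bar\rho$ is small, and (6.11) gives $|\zeta_{k+1}-\rho_ku|\le\varepsilon'\rho_k$.

Now suppose that this last inequality holds for a long stage $j$. Let $k$ be the next long stage, or one more than the last stage considered if there is none. Then
$$|\zeta_l-\rho_ju|\le C\varepsilon'\rho_j\qquad(j<l\le k).\tag{6.12}$$
If $k$ is long, $\zeta_k-\rho_ku$ is within $C\varepsilon'\rho_j$ of $(\rho_j-\rho_k)u$, and $\rho_j-\rho_k\ge(1-a^{-1/4})\rho_j$. For small $\varepsilon'$ this point lies in $\mathcal C$, so (6.11) applies again. By induction, (6.12) holds after every long stage. This gives both assertions from the first long stage onwards.

Before that stage, the error stays in a fixed compact subset of $H\setminus\{0\}$. By Lemma 6.2, the first $m$ stages are all considered and all short with probability at most $(1-p)^m$. Choose $m$ to make this at most $\varepsilon/2$. ∎

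### 6.4. Proof of Theorem 4.3

The next lemma adapts the comparison with a two-state chain used by Jacob and Ryder (2014).

**Lemma 6.5.** *Under* (A1) *and* (A3), *for any constant $g>0$, almost surely $z_n=z_0$ for some $n\ge1$.*

**Proof.** Let $V(z)=\max_iz(i)\ge0$ and fix an integer $N\ge d(d/\beta+2)$. If $V(z)\ge R$, the ordered coordinates of $z$ have a gap of at least $R/d$. Call the components above this gap high, and the others low. For the next $N$ steps the gap stays at least $R/d-Ng$.

During these steps, each draw is low with conditional probability at least $\beta/d$, by (A1). A low draw is followed by a high one with probability at most $\epsilon_R$, where $\epsilon_R\to0$ as $R\to\infty$ by (A3). The expected number of high draws is thus at most $d/\beta+N^2\epsilon_R$. The change in $V$ over the $N$ steps is at most $g$ times the number of high draws, minus $gN/d$. For large $R$ its expectation is at most $-g$.

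By Foster's criterion, $z_n$ visits the bounded set $\{V<R\}$ infinitely often. At each visit, the differences between the visit counts of the components are bounded. Some sequence of components of bounded length equalizes the counts, and by (A1) it occurs with conditional probability bounded below. The conditional Borel-Cantelli lemma completes the proof. ∎

An exact return is flat for every tolerance, so all $\kappa_k$ are finite. If $N_n(i)$ counts the visits to component $i$ during a stage, flatness reads $|dN_n(i)-n|\le cn$ for all $i$. When $cn<1$, this forces an exact return. Hence the first $k$ stages coincide with those of the algorithm with tolerance zero, provided that the latter all have length less than $1/c_0$. Their lengths are finite and do not depend on $c_0$, which proves (i).

For (ii), we may assume that $a^{-1/4}<1-\varepsilon$. Take the constants of Theorem 4.1, and set
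$$\rho'=\min(\bar\rho,|\zeta_0|),\qquad\rho_k'=\min\{\rho_k,\rho'(1-\varepsilon)^k\},\qquad\Lambda_k'=(\rho_k')^2/(dg_k).$$
Then $\Lambda_k'$ is the minimum of $\Lambda_k$ and a geometrically increasing sequence that does not depend on $c_0$. Choose $k_0$ and $L$ so that, over the $k\ge k_0$ with $\Lambda_k\ge L$, we have $\Lambda_k'\ge\bar\Lambda$ and $\sum e^{-\eta\Lambda_k'}\le\varepsilon/2$.

For small $c_0$ we have $\Lambda_0\ge L$, and by (i), $\zeta_{k_0}=\zeta_0$ with probability at least $1-\varepsilon/2$. On that event $|\zeta_{k_0}|\ge\rho'_{k_0}$. By (6.10), $\rho'_{k+1}\le(1-\varepsilon)\rho_k'$. Induction with Theorem 4.1(ii) therefore shows that, with probability at least $1-\varepsilon$,
$$|\zeta_{k+1}|\ge(1-\varepsilon)\rho_k'\qquad\text{for all }k\ge k_0\text{ with }\Lambda_k\ge L.$$
Finally, if $g_k\le(\log c_0)^{-2}$, then $\Lambda_k\le g_k^{-1/2}+O(k+1)$. So $\rho_k=O(a^{-k/4})$, uniformly in $c_0$. For small $c_0$, every such $k$ is large, so that $k\ge k_0$ and $\rho_k'=\rho_k$. ∎

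### 6.5. Proof of Theorem 4.4

(i) Here $\Lambda_k$ grows linearly and $\sum\rho_k<\infty$, the sum being over large $k$. Apply Theorem 4.1(i) and the Borel-Cantelli lemma for each $\varepsilon=1/2,1/3,\dots$. As in Section 6.3, $(\zeta_k)$ is almost surely bounded. There is thus a random sequence $\varepsilon_k\to0$ such that every large $k$ satisfies
$$|\zeta_{k+1}-\zeta_k|\le\varepsilon_k\rho_k\quad\text{or}\quad|\zeta_{k+1}-T_{\rho_k}\zeta_k|\le\varepsilon_k\rho_k.$$
Let $k_1<k_2<\cdots$ be the large indices at which the first inequality fails. At these indices $|\zeta_k|>\rho_k$, since otherwise the two inequalities coincide.

Suppose that there are finitely many of them. Then $\zeta_k$ has a limit $\zeta_\infty$, and $|\zeta_k-\zeta_\infty|=o(\rho_k)$ by (6.10). On $\{\zeta_\infty\ne0\}$, the errors eventually lie in one of the sets $\{1/l\le|z|\le l\}$, $l\in\mathbb N$. Lemma 6.2 and the conditional Borel-Cantelli lemma then give infinitely many long stages, in the sense of Theorem 4.1 with $\varepsilon=1/2$. So $|\zeta_{k+1}|\le2\rho_k$ infinitely often, a contradiction. Hence $\zeta_k/\rho_k\to0$ almost surely in this case.

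Suppose that there are infinitely many. Write $T_{\rho_{k_m}}\zeta_{k_m}=\rho_{k_m}w_m$, where $|w_m|=1$. By (6.10),
$$\zeta_l=\rho_{k_m}\{w_m+o(1)\}\qquad\text{uniformly in }k_m<l\le k_{m+1}.$$
This gives $\zeta_k\to0$ and the first assertion of (4.3). It remains to show that $w_m$ converges to a point of $\mathcal U$.

Apply (6.8) at stage $k_{m+1}$ and divide by $\rho_{k_m}$. By compactness, every limit point $(w,\tilde w)$ of $(w_m,w_{m+1})$ satisfies
$$w=t\tilde w+rq,\qquad0\le t\le a^{-1/4},\quad r>0,\quad q\in Q,\quad\langle\tilde w,q\rangle=J(\tilde w).$$
As in the proximal power method (Bungert et al. (2021)), $J$ is a Lyapunov function. Indeed, $|q|\ge J(\tilde w)$ and $t+r|q|\ge|w|=1$, so
$$J(w)\ge\langle w,q\rangle=tJ(\tilde w)+r|q|^2\ge J(\tilde w)(t+r|q|)\ge J(\tilde w).$$
Equality forces $q=J(\tilde w)\tilde w$, and then $w=\tilde w\in\mathcal U$.

If $J(w_m)$ did not converge, it would cross upwards, infinitely often, some level outside the finite set $J(\mathcal U)$. A limit point along these crossings would have $J(w)\le J(\tilde w)$, with the level between the two values. Equality would follow, placing the level in $J(\mathcal U)$, which is impossible. So $J(w_m)$ converges, and every limit point has $w=\tilde w\in\mathcal U$. Since $\mathcal U$ is finite, $w_m$ converges.

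(ii) Let $u=\pm u_i$, and let $\mathcal K\subset\mathcal C$ be a closed ball centered at $u$. Fix a large $k$ and put $\Delta=u-\zeta_k$. Consider the following course of stage $k$. First, each component $j$ is visited $\lfloor\{\Delta(j)-\min_l\Delta(l)\}/g_k\rfloor$ times. One component is left unvisited, so the histogram is never flat during this phase, and the error arrives at $u+O(g_k)$. Next, the components are visited cyclically until the histogram is flat. This takes finitely many steps, during which the error stays at $u+O(g_k)$.

By (A1), this finite sequence has positive conditional probability. Hence $\Pr(\zeta_{k+1}\in\mathcal K)>0$. Apply Theorem 4.2 to the algorithm restarted at $\kappa_{k+1}$, with $\varepsilon<1$ smaller than the distance from $u$ to the rest of $\mathcal U$. Its hypotheses hold when $k$ is large. Together with (i), it shows that (4.3) holds with limit $u$ with positive probability.

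(iii) For any $L$, all $\Lambda_k$ exceed $L$ once $c_0$ is small. Theorem 4.3(ii) then shows that $\Pr(\zeta_k/\rho_k\to0)$ tends to zero with $c_0$, and (i) completes the proof. ∎
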